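# A moment approach to the convergence of stochastic subspace descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the probabilistic rate of convergence that Kozak, Becker, Doostan and Tenorio obtained for stochastic subspace descent. Their argument shows that the successes of different iterations are independent, counts them with a binomial variable, and quotes the optimal sub-Gaussian bound for that variable. Here Markov's inequality is applied once, to a suitable power of the optimization error, and the constant is read off from the monotonicity of $\tanh(y)/y$. The first power of the error gives their theorem on almost-sure and $L^1$ convergence. All constants are retained. The probabilistic rate also extends to Polyak–Łojasiewicz functions, to every admissible step-size, and to matrices without rotational symmetry.

**Keywords** Randomized methods · subspace descent · high-probability convergence · Kearns–Saul inequality

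**Mathematics Subject Classification** 90C06 · 65K10 · 60E15

## 1 Introduction

This note concerns the unconstrained problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x), \tag{1}$$

in which $\nabla f$ is $\lambda$-Lipschitz and a few directional derivatives are much cheaper than a full gradient. Stochastic subspace descent (SSD), as formulated by Kozak, Becker, Doostan and Tenorio [13], draws a random $d\times\ell$ matrix $\mathbf P_k$ with orthogonal columns and sets

$$\mathbf x_{k+1}=\mathbf x_k-\alpha\,\mathbf P_k\mathbf P_k^\top\nabla f(\mathbf x_k). \tag{2}$$

Write $f_e=f-\min f$ for the error. Theorem 1 of [13] states that $f_e(\mathbf x_k)\to0$ almost surely and in $L^1$. Theorem 4 of [13] states that a single run converges linearly outside an event of exponentially small probability. The exponent does not depend on the condition number, and it contains the optimal sub-Gaussian variance proxy of the binomial distribution. We regard Theorem 4 as the main theorem, since its authors single it out as new analysis, but we prove both.

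The idea is that one step of (2) multiplies the error by at most a random factor, which depends on the current point only through a unit vector. Every power $f_e^{\,q}$ therefore contracts in expectation. Taking $q=1$ gives the first theorem, and matching $q$ to the desired deviation gives the second.

### 1.1 Related work

*The original argument.* In [13] an iteration counts as successful when $\mathbf P_k^\top$ nearly preserves the length of the gradient. Spherical symmetry is used to prove that the successes are mutually independent, and the error is then bounded in terms of their binomial count. The tail of that count is quoted from [15, 1]. This last step rests on the Kearns–Saul inequality, so a complete proof must also account for that inequality.

*The Kearns–Saul inequality.* The constant goes back to Hoeffding [9, Theorem 1]. Kearns and Saul [12] stated the inequality with a sketch of proof. The shortest earlier proof we know is that of Berend and Kontorovich [2, Theorem 4]. They set aside the symmetric case, rescale the argument by the log-odds, differentiate twice in the success probability, and recognize the result as a perfect square. Other proofs appear in [3, 17, 15, 1] and, in dual form, in [6]. Our proof consists in noticing that the inequality is a translate of the quadratic bound on $\log\cosh$ that Jaakkola and Jordan [10] used in logistic regression. We have not seen this derivation in print, although it may have been noticed before.

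*Tail bounds for subspace methods.* Gratton, Royer, Vicente and Zhang [8] showed that Chernoff's method can count successful iterations without independence. Counting bounds of this kind are used for subspace methods in [4, 7]. In the notation of Section 2.2 they give a failure probability $\exp(-kt^2/(2\delta))$, which is weaker than that of [13] whenever $\delta>1/4$. Supermartingale bounds on the error itself, such as [16, Theorem 4.14], give $((1-\eta)/\rho)^k$. For fixed $k$ this tends to one as the condition number grows. Neither bound recovers Theorem 4 of [13].

*Moments of randomized iterations.* Combining the descent inequality with the Polyak–Łojasiewicz (PL) inequality is standard [11], and it is also the first step in [13]. Deducing almost-sure convergence from a summable rate is standard too [14, Remark 3.10]. Chen and Powell [5] bounded moments of every order for the Kaczmarz method by a supremum over unit vectors. Lemma 1 carries their device over to (2).

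### 1.2 Structure of this document and contributions

Section 2.1 states the moment bound and deduces Theorem 1 and Corollary 1 of [13]. Those results already had short proofs, and the saving there is small. Section 2.2 deduces Theorem 4 of [13] from the same bound. This is our main contribution, and Table 1 shows what is saved. The sublinear rates in Theorems 2 and 3 of [13] are not revisited.

| Task | Proof in [13], completed by [2] | This note |
|---|---|---|
| From one step to $k$ steps | Introduce success indicators, prove their mutual independence, reduce to a binomial count | The recursion that already gives the expected rate |
| Tail estimate | Sub-Gaussian bound for the count | Markov's inequality for $f_e^{\,q}$ |
| Optimal constant | A second derivative identified as a perfect square, with a separate symmetric case | The sign of one first derivative, with no cases |

**Table 1** The two proofs of the probabilistic rate.

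All proofs are collected in the Appendix, and none relies on a result of [13] or on a quoted concentration theorem. Boldface denotes vectors and matrices, and $\|\cdot\|$ is the Euclidean norm.

## 2 Main results

We keep the hypotheses of [13] and their labels.

**Assumptions 1** Let $1\le\ell\le d$ and $0<\gamma\le\lambda$.

- **(A0)** The $d\times\ell$ matrices $\mathbf P_0,\mathbf P_1,\dots$ are independent copies of a random matrix $\mathbf P$ with $\mathbf P^\top\mathbf P=(d/\ell)\mathbf I_\ell$ and $\mathbb E\,\mathbf P\mathbf P^\top=\mathbf I_d$.
- **(A1)** The gradient of $f:\mathbb R^d\to\mathbb R$ exists and is $\lambda$-Lipschitz.
- **(A2)** There is a minimizer $\mathbf x_*$, with value $f_*$.
- **(A3)** The PL inequality $\|\nabla f(\mathbf x)\|^2\ge2\gamma f_e(\mathbf x)$ holds for every $\mathbf x$.
- **(A3′)** The objective is strongly convex with modulus $\gamma$.

Integrating (A1) along a segment gives the descent inequality

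$$f(\mathbf x+\mathbf h)\le f(\mathbf x)+\nabla f(\mathbf x)^\top\mathbf h+\tfrac\lambda2\|\mathbf h\|^2. \tag{3}$$

Assumption (A3′) is the reverse inequality with $\gamma$ in place of $\lambda$. Minimizing both of its sides over $\mathbf h$ gives (A3). Applying it at $\mathbf x_*$ gives $f_e(\mathbf x)\ge\frac\gamma2\|\mathbf x-\mathbf x_*\|^2$, so the minimizer is then unique.

Throughout, $\mathbf x_0$ is any fixed point, $(\mathbf x_k)$ is generated by (2), and

$$0<\alpha<\frac{2\ell}{d\lambda},\qquad \eta=\gamma\alpha\Big(2-\frac{\alpha d\lambda}{\ell}\Big).$$

Thus $0<\eta\le\ell\gamma/(d\lambda)$, with equality when $\alpha=\ell/(d\lambda)$. Under (A0) every unit vector $\mathbf v$ satisfies $\|\mathbf P^\top\mathbf v\|^2\le d/\ell$, and hence

$$0\le1-\eta\|\mathbf P^\top\mathbf v\|^2\le1. \tag{4}$$

### 2.1 Asymptotic results

The following lemma contains all that we need to know about the algorithm.

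**Lemma 1 (Contraction of moments)** *Under (A0)–(A3), for every real $q>0$ and every $k\ge1$,*

$$\mathbb E\big[f_e(\mathbf x_k)^q\big]\le m_q^k\,f_e(\mathbf x_0)^q,\qquad m_q=\sup_{\|\mathbf v\|=1}\mathbb E\big[(1-\eta\|\mathbf P^\top\mathbf v\|^2)^q\big].$$

The case $q=1$ yields convergence.

**Theorem 1 (Convergence and expected rate)** *Under (A0)–(A3),*

$$\mathbb E f_e(\mathbf x_k)\le(1-\eta)^kf_e(\mathbf x_0),$$

*and $f(\mathbf x_k)\to f_*$ both almost surely and in $L^1$. If (A3′) holds, then also $\mathbf x_k\to\mathbf x_*$ almost surely.*

For $\alpha=\ell/(d\lambda)$ the rate is $1-\ell\gamma/(d\lambda)$. The statement therefore contains Theorem 1 and both parts of Corollary 1 of [13].

### 2.2 High-probability results

For a single run, the relevant quantity is the probability that $\mathbf P^\top$ retains most of the length of a given vector.

**Definition 1 (Embedding with a given success probability)** Let $\epsilon,\delta\in(0,1)$. We call $\mathbf P$ an *$(\epsilon,\delta)$-embedding* if $\mathbb P(\|\mathbf P^\top\mathbf v\|^2\ge1-\epsilon)\ge\delta$ for every unit vector $\mathbf v$.

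The variance proxy of [13] is $\sigma_k^2=k\sigma^2$, where

$$\sigma^2=\frac{1-2\delta}{2\log((1-\delta)/\delta)}\quad\text{for }\delta\ne\tfrac12,\qquad \sigma^2=\tfrac14\quad\text{for }\delta=\tfrac12. \tag{5}$$

It enters through one scalar inequality, which we also prove.

**Lemma 2 (Kearns–Saul inequality)** *For $\delta\in(0,1)$ and $s\in\mathbb R$,*

$$1-\delta+\delta e^{-s}\le\exp\big(-\delta s+\sigma^2s^2/2\big).$$

We now apply Markov's inequality to a power of the error. This amounts to Chernoff's method for $\log f_e(\mathbf x_k)$.

**Theorem 2 (Probabilistic rate under the PL inequality)** *Suppose that (A0)–(A3) hold, that $\mathbf P$ is an $(\epsilon,\delta)$-embedding, and that $f_e(\mathbf x_0)>0$. For $t\in(0,\delta]$ put $\rho=(1-(1-\epsilon)\eta)^{\delta-t}$. Then, for every $k\ge1$,*

$$\mathbb P\big(f_e(\mathbf x_k)\ge\rho^kf_e(\mathbf x_0)\big)\le\exp\Big(-\frac{(kt)^2}{2\sigma_k^2}\Big). \tag{6}$$

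Theorem 4 of [13] is the following special case.

**Corollary 1 (Haar matrices and strong convexity)** *Suppose that (A1), (A2) and (A3′) hold, that $f_e(\mathbf x_0)>0$, and that $\alpha=\ell/(d\lambda)$ with $\ell<d$. Let the $\mathbf P_k$ be independent, each equal to $\sqrt{d/\ell}$ times the first $\ell$ columns of a Haar-distributed orthogonal matrix. For $\epsilon\in(0,1)$ put*

$$\delta=\mathbb P\big(X\ge(1-\epsilon)\ell/d\big),\qquad X\sim\mathrm{Beta}\big(\ell/2,(d-\ell)/2\big).$$

*Then (6) holds for all $k\ge1$ and $t\in(0,\delta]$, with*

$$\rho=\Big(1-(1-\epsilon)\frac{\ell\gamma}{d\lambda}\Big)^{\delta-t}.$$

*The conclusion remains true for $\ell=d$, where $\delta=1$ and the right side of (6) is read as zero.*

**Remark 1 (Conventions)** The condition $f_e(\mathbf x_0)>0$ is implicit in [13]. If it fails, the iterates stay at a minimizer and the event in (6) reads $0\ge0$. At $\delta=1/2$ the display defining $\sigma_k^2$ in [13] prints $1/4$, while the text below it gives the intended value $k/4$ used here.

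**Remark 2 (Other distributions)** Every matrix satisfying (A0) is an $(\epsilon,\epsilon\ell/d)$-embedding, because for a unit vector $\mathbf v$

$$1=\mathbb E\|\mathbf P^\top\mathbf v\|^2\le1-\epsilon+\frac d\ell\,\mathbb P\big(\|\mathbf P^\top\mathbf v\|^2\ge1-\epsilon\big).$$

Theorem 2 thus applies to randomized block-coordinate descent, whose successes need not be independent. The value of $\delta$ obtained this way is small when $\ell\ll d$, in keeping with the comparison of the two schemes in [13].

## 3 Conclusions

The expected, almost-sure and high-probability convergence of SSD under the PL inequality all follow from one recursion for the moments of the error. Rotational symmetry is needed only to evaluate the success probability $\delta$, and strong convexity only to pass from function values to iterates. The sharp constant in the tail bound comes from locating the maximum of one even function.

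## A Proofs of main results

### Lemma 1

Fix $\mathbf x$ and write $\mathbf g=\nabla f(\mathbf x)=\|\mathbf g\|\mathbf v$, where $\mathbf v$ is a unit vector (any unit vector if $\mathbf g=\mathbf 0$). By (A0), $\|\mathbf P\mathbf P^\top\mathbf g\|^2=(d/\ell)\|\mathbf P^\top\mathbf g\|^2$. Hence (3) and then (A3) give

$$0\le f_e(\mathbf x-\alpha\mathbf P\mathbf P^\top\mathbf g)\le f_e(\mathbf x)-\frac{\eta}{2\gamma}\|\mathbf g\|^2\|\mathbf P^\top\mathbf v\|^2\le\big(1-\eta\|\mathbf P^\top\mathbf v\|^2\big)f_e(\mathbf x). \tag{7}$$

Raise this to the power $q$ and average over $\mathbf P$. Since $\mathbf P_k$ is independent of $\mathbf x_k$, we obtain $\mathbb E[f_e(\mathbf x_{k+1})^q]\le m_q\,\mathbb E[f_e(\mathbf x_k)^q]$, and induction finishes the proof. ∎

### Theorem 1

By (A0), $\mathbb E\|\mathbf P^\top\mathbf v\|^2=1$ for every unit vector, so $m_1=1-\eta<1$. Lemma 1 gives the rate, and with it $L^1$ convergence. Summing the rate gives $\mathbb E\sum_kf_e(\mathbf x_k)\le f_e(\mathbf x_0)/\eta$. Almost surely, then, the series is finite and its terms tend to zero. Under (A3′) we also have $\|\mathbf x_k-\mathbf x_*\|^2\le2f_e(\mathbf x_k)/\gamma\to0$. ∎

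### Lemma 2

Let $\tau(y)=\tanh(y)/y$, with $\tau(0)=1$. This function is even. It decreases on $[0,\infty)$, because $\tanh$ is concave there and vanishes at zero. With $a=\frac12\log\frac{\delta}{1-\delta}$ we have

$$\delta=\frac{e^a}{2\cosh a},\qquad\tanh a=2\delta-1,\qquad4\sigma^2=\tau(a).$$

The even function $\varphi(y)=\log\cosh y-2\sigma^2y^2$ has derivative $y\,(\tau(y)-\tau(a))$. It therefore increases on $[0,|a|]$ and decreases on $[|a|,\infty)$, so $\varphi(a)$ is its maximum on $\mathbb R$. In particular $\varphi(a-s/2)\le\varphi(a)$, which gives

$$1-\delta+\delta e^{-s}=e^{-s/2}\,\frac{\cosh(a-s/2)}{\cosh a}\le\exp\Big(-\frac s2-2\sigma^2as+\frac{\sigma^2s^2}2\Big).$$

Since $2\sigma^2a=\frac12\tanh a=\delta-\frac12$, this is the claim. ∎

### Theorem 2

Put $\omega=1-(1-\epsilon)\eta\in(0,1)$ and $s=t/\sigma^2$, and choose $q>0$ so that $\omega^q=e^{-s}$. The factor in (4) lies in $[0,1]$, and with probability at least $\delta$ it is at most $\omega$. Hence $m_q\le1-\delta+\delta e^{-s}$. Also $\rho^q=e^{-(\delta-t)s}$. Markov's inequality for $f_e(\mathbf x_k)^q$, together with Lemmas 1 and 2, gives

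$$\mathbb P\big(f_e(\mathbf x_k)\ge\rho^kf_e(\mathbf x_0)\big)\le\Big(\frac{m_q}{\rho^q}\Big)^k\le\exp\Big(k\Big(\frac{\sigma^2s^2}2-ts\Big)\Big)=\exp\Big(-\frac{kt^2}{2\sigma^2}\Big).$$

This is (6), because $\sigma_k^2=k\sigma^2$. ∎

### Corollary 1

Let $\mathbf Q$ be the Haar matrix and $\mathbf v$ a unit vector. Then $\mathbf Q^\top\mathbf v$ is uniform on the sphere, so it has the law of $\mathbf z/\|\mathbf z\|$ with $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_d)$. For $\ell<d$ it follows that

$$\frac\ell d\,\|\mathbf P^\top\mathbf v\|^2\ \overset{d}{=}\ \frac{z_1^2+\dots+z_\ell^2}{z_1^2+\dots+z_d^2}\ \overset{d}{=}\ X,$$

by the usual representation of a Beta variable through independent chi-squared variables. Thus $\mathbf P$ is an $(\epsilon,\delta)$-embedding, with $0<\delta<1$. Moreover $\mathbb EX=\ell/d$ gives $\mathbb E\,\mathbf P\mathbf P^\top=\mathbf I_d$, and orthogonality of $\mathbf Q$ gives the rest of (A0). Since (A3′) implies (A3), Theorem 2 applies with $\eta=\ell\gamma/(d\lambda)$.

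If $\ell=d$, then $\|\mathbf P^\top\mathbf v\|=1$, and (7) gives $f_e(\mathbf x_k)\le(1-\eta)^kf_e(\mathbf x_0)<\rho^kf_e(\mathbf x_0)$ on every run. ∎
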